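# Nonconvex Federated Learning with Server Data: Round Complexity under Average Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) methods try to save communication in two ways: the users take several local steps per round, and the edge server learns from a dataset of its own. Both are expected to pay off when the users' losses are similar on average. We determine how much they can save for smooth nonconvex losses. Gradient descent reaches an $\epsilon$-stationary point in about $\Lambda=L\Delta/\epsilon^2$ rounds. We consider all protocols in which the server holds $n$ sampled losses, computation is unlimited on both sides, and each of $R$ rounds delivers an approximate average of arbitrary user messages. We prove that $n+R$ must be of order $\Lambda$, up to one logarithm, even if the mean-square dissimilarities of the users' gradients and Hessians are both polynomially small. For polynomially small gradient dissimilarity $\sigma$, the exact order is $1+\Lambda/\log(\epsilon/\sigma)$. Thus one server sample, or one round of local training, is worth $\Theta(\log(\epsilon/\sigma))$ gradient steps. If only the Hessian dissimilarity $\delta$ is small, the number of rounds stays at $\Lambda$ until $n$ reaches $\Lambda$, and then falls to $1+(\delta\Delta/\epsilon^2)^2/n$, up to logarithms. The results concern dimension-free guarantees, and the hard instances have exponential dimension.

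## I. Introduction

In FL, many users train a common model without pooling their data [2]. In each round the server broadcasts its state, the users compute on their own losses, and the server receives an aggregate of the results. Rounds are expensive, so FL methods replace them with computation wherever they can.

### A. Motivation for Studying Server Data and Local Iterations Together

Kant et al. [1] argue that an edge server will have a rich dataset and should learn from it alongside the users. Their method, FedTOP-ADMM, lets both sides iterate $J$ times between communications. They observe savings of up to 33%, but their analysis is asymptotic and gives no rate.

This leaves two questions. How large must the server's dataset be before it saves rounds? How many local iterations are useful? If the users are nearly identical, one might expect a few sampled losses to stand in for all of them. We show that this fails for nonconvex losses when similarity is measured on average over the users.

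### B. Contributions

- We prove the lower bound $n+R=\tilde\Omega(\Lambda)$ for nearly identical users (Theorem 1). It allows arbitrary local solvers, message encodings and reuse of the server's data.
- We prove a second lower bound, which quantifies the exchange between rounds and server data for larger datasets (Theorem 2).
- We match both bounds with simple methods that use each server sample in only one phase (Theorem 3). For small gradient dissimilarity, the match is up to a constant factor.

## II. State of the Art

### A. Related Works on Federated Learning

Learning on server data is studied in [1], [3], [4]. For nonconvex losses, $O(1+\delta\Delta/\epsilon^2)$ rounds suffice if the Hessian of *every* user is within $\delta$ of the average Hessian [6], [7]. For convex losses, similarity *on average* over the users is already useful [7], [8], and stored samples can be reused across many full-gradient queries [9].

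For nonconvex losses with averaged gradient dissimilarity, the standard analysis of local steps retains the cost $\Lambda$ of gradient descent [5]. Theorem 1 shows that, for a large population, no aggregation protocol improves this cost by more than a logarithm.

### B. Related Works on Lower Bounds

The round lower bounds of [6], [10] restrict how iterates are formed. The nonconvex bounds of [11], [12] count local oracle queries. Our server instead knows its sampled losses completely, as in the global oracle model of [13]. The absence of nonconvex lower bounds in that model is noted in [14]. Our rounds are vector-valued statistical queries [15], for which [16] shows that interaction is necessary.

We borrow the chain structure from [11] and the dilution of informative samples from [12]. Tracing and disabling samples comes from interactive fingerprinting [17], [18], and the Beta prior from [19]. Our tracing test does not know the population, a restriction studied in [20]. The new steps are a smooth embedding of this test into nearly identical losses, and a bound on what an arbitrary aggregate reveals.

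### C. Notation and Paper Organization

Norms are Euclidean, and $\mathrm{proj}_r$ is the projection onto the ball of radius $r$ about zero. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants whose values may change. Section III defines the model, Section IV states the results, and Section V concludes. All proofs are in the appendices.

## III. Introduction to the Model

The goal is an approximate stationary point of
$$F(w)=\frac1M\sum_{m=1}^M f_m(w),\qquad w\in\mathbb R^d .$$

**Assumption 1.** $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and each $f_m$ is $L'$-smooth, where $L'\ge L$. With $g_m=\nabla f_m-\nabla F$, for all $w,w'$,
$$\frac1M\sum_m\|g_m(w)\|^2\le\sigma^2,\qquad \frac1M\sum_m\|g_m(w)-g_m(w')\|^2\le\delta^2\|w-w'\|^2 .$$

**Definition 1 (Protocol).** An $(n,R)$-protocol with tolerance $\eta\in(0,1)$ is a randomized procedure of the following form.

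1. The server receives the complete losses of $n$ users, drawn independently and uniformly.
2. In each of $R$ rounds, the server broadcasts anything it likes. Each user computes a message of norm at most one, in a common Euclidean space of any dimension. The message may be any function of the user's index, its loss and the broadcasts so far. The server receives a reply within distance $\eta$ of the average message.
3. The server outputs $\hat w$.

The protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ in every dimension, for every instance satisfying Assumption 1 and every admissible choice of replies. The replies may depend on the instance and the entire past, including the server's sample.

We assume $\sigma,\delta>0$ and $\Lambda\ge1$, and write
$$\Lambda=\frac{L\Delta}{\epsilon^2},\qquad \Lambda_\delta=\frac{\delta\Delta}{\epsilon^2},\qquad \chi=\log\Big(2+\Lambda+\frac\epsilon\sigma+\frac L\delta+\log\frac1\eta\Big).$$
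The lower bounds and corollaries assume a polynomially large population:
$$M\ge(2+\Lambda+\epsilon/\sigma+L/\delta+1/\eta)^{C}.\tag{1}$$
Some such condition is necessary. If $\eta\ll1/M$, the users can transmit their losses on disjoint coordinates in a single round.

## IV. Round Complexity of Federated Learning with Server Data

### A. Lower Bounds

**Theorem 1 (Nearly identical users).** For all $\sigma,\delta>0$, and already for $L'=L$, every $\epsilon$-accurate $(n,R)$-protocol satisfies
$$n+R+1\ge c\,\Lambda/\chi .$$

**Theorem 2 (Exchange between data and rounds).** Let $\delta\le L$, $\sigma\ge\Lambda\epsilon$ and $L'\ge\Lambda L$. Every $\epsilon$-accurate $(n,R)$-protocol satisfies
$$(R+1)(n+R+1)\ge c\,\Lambda_\delta^2/\chi^2 .$$

*Proof:* See Appendix C. ∎

The construction hides a vector at every node of a tree. An edge can be passed by correctly predicting a statistic of that vector. Each user holds noisy copies of the vectors, but only along the edges that its own copies pass. Posterior means shrink toward zero, so an edge passed by all remaining server samples is almost never passed by the hidden vector. Each step down the tree therefore costs a sample or a round. We embed each step in $O(\chi)$ links of a smooth chain whose stationary points identify a leaf.

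### B. Matching Algorithms

Variant I below is clipped local gradient descent. Variant II is SPIDER [21], restarted from aggregated gradients. Both start at zero.

**Algorithm 1 (Single-pass server learning I/II).**

*Variant I.* Set $J=\min\{\lfloor\log_2(\epsilon/\sigma)\rfloor-6,\lceil4\Lambda\rceil\}$. A local run on a loss $f$ consists of $J$ steps $w\leftarrow w-\mathrm{proj}_\epsilon(\nabla f(w))/L$.

1. The server performs one local run on each of its $n$ losses, starting each where the previous one ended.
2. In each round, all users perform a local run from the current point. The server averages their trajectories and moves to the averaged endpoint.
3. Output the iterate at a uniformly random position $0,\dots,J-1$ of a uniformly random one of these $n+R$ phases.

*Variant II.* Set $I=\lceil4\Lambda\rceil$, $q=\lceil I/R\rceil$, $n_b=\lceil1024q\delta^2/L^2\rceil$ and $G=32(49\Lambda^2\epsilon^2+\sigma^2)/\epsilon$. For $i=0,\dots,I-1$:

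1. If $q$ divides $i$, use a round to obtain the average $v_i$ of $\mathrm{proj}_G(\nabla f_m(w_i))$.
2. Otherwise, form $v_i$ by adding to $v_{i-1}$ the average of $\nabla f(w_i)-\nabla f(w_{i-1})$ over $n_b$ unused server losses.
3. Set $w_{i+1}=w_i-\mathrm{proj}_\epsilon(v_i)/L$.

Output a uniformly random $w_i$ with $i<I$.

**Theorem 3 (Upper bounds).**

(a) If $L'=L$, $\sigma\le\epsilon/128$, $\eta\le c\Lambda^{-2}$ and $(n+R)J\ge4\Lambda$, then Variant I is $\epsilon$-accurate.

(b) If $R\ge1$, $\eta\le(2+\Lambda+\sigma/\epsilon+L'/L)^{-C\Lambda}$ and $n\ge C(\Lambda+\Lambda_\delta^2/R)$, then Variant II is $\epsilon$-accurate. If $R\ge I$, no samples are needed.

*Proof:* See Appendix D. ∎

### C. Comparison Among the Bounds

The next two statements follow directly from Theorems 1–3.

**Corollary 1.** Let $L'=L$, $\sigma\le\epsilon/128$ and $\eta\le c\Lambda^{-2}$. Suppose that $\Lambda$, $L/\delta$ and $\log(1/\eta)$ are bounded by a fixed power of $\epsilon/\sigma$. Then the necessary and sufficient budget is
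$$n+R+1=\Theta\Big(1+\frac{\Lambda}{\log(\epsilon/\sigma)}\Big),$$
however it is divided between samples and rounds.

**Corollary 2.** Let $\delta\le L$, $\sigma=\Lambda\epsilon$, $L'=\Lambda L$ and $\eta=(2\Lambda)^{-C\Lambda}$. Let $R^\star(n)$ be the least number of rounds of an $\epsilon$-accurate protocol. Up to a factor $O(\chi^2)$,
$$1+R^\star(n)\asymp\begin{cases}\Lambda,&n\le c\Lambda/\chi,\\ 1+\Lambda_\delta^2/n,&n\ge C\Lambda.\end{cases}$$

For example, take $\delta=L/\Lambda$. If this bound held for every user, a constant number of rounds would suffice [6], [7]. When it holds on average, nearly $\Lambda$ rounds are needed until the server has nearly $\Lambda$ samples. With $C\Lambda$ samples, one round suffices.

**Remark 1 (Exact averages).** Suppose that perturbing the replies by $\eta$ moves a protocol's output by at most $K\eta\epsilon/L$, where $K\ge1$. Our proofs give $\|\nabla F(\hat w)\|\ge2\epsilon$ with probability at least $0.9$. Taking $\eta=1/(2K)$ therefore extends the lower bounds to that protocol with exact averages. The factor $\chi$ grows only by $O(\log\log(3K))$, so exponential error amplification is allowed, provided $M$ satisfies (1).

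**Remark 2 (Small cohorts).** Users sampled independently of the run can be counted as server samples. If $s$ such users reveal their entire losses in each round, then $n+(s+1)R+1\ge c\Lambda/\chi$.

## V. Conclusions

Under average similarity, unlimited computation on a server sample or within a round replaces only logarithmically many gradient steps in the worst case. A server dataset changes the order of the round complexity only when its size is comparable to that complexity. Three questions remain open: whether the lower bounds hold in polynomial dimension, whether Theorem 2 holds with $L'=L$, and what the round complexity is for intermediate values of $\sigma$.

## Appendix A: Definitions and Preliminary Lemmas

Fix an integer $T\ge1$ and a power of two $Q\ge\max\{Q_0,T^2,\log(1/\eta)\}$, where $Q_0$ is a sufficiently large absolute constant. Set
$$\ell_0=Q^8,\quad \ell_1=Q^{40},\quad D=Q^{90},\quad \beta=Q^{-14},\quad h=Q^{-16},\quad \gamma=e^{-Q^{10}/4}.$$

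**Definition 2 (Keys and atoms).** For $\ell_0\le\ell\le\ell_1$, a *key* of length $\ell$ is a matrix $u\in\{0,\pm1\}^{\ell\times D}$. It is *regular* if it has at most $2\ell$ nonzero entries, no two in one column. For $b\in[-1,1]^D$, put
$$S(u,b)=\frac1\ell\sum_{s,j}u_{sj}b_j .$$
For $k\in\{\pm1\}^{\ell\times D}$, form a random key by keeping each entry independently with probability $1/D$ and zeroing it otherwise. The *atom* $\psi_k$ is the square root of this key's probability mass function.

Atoms are nonnegative unit vectors indexed by keys. Stacking two matrices gives $\psi_{(k,k')}=\psi_k\otimes\psi_{k'}$. We write $\psi[b]$ for the atom whose $\ell_0$ rows all equal $\mathrm{sign}(b)$.

**Lemma 1.** Let $x=\sum_kc_k\psi_k$ with $c_k\ge0$.

(a) The squared mass of $x$ on irregular keys is at most $2Q^{-8}\|x\|^2$.

(b) Let $g:\mathbb R\to[0,1]$ be nondecreasing and $Q$-Lipschitz. The vector with entries $\mathbf 1\{u\text{ regular}\}\,g(S(u,b))\,x(u)$ is within $\|x\|/Q$ of a nonnegative combination of atoms.

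*Proof:* The entrywise product $\psi_k\psi_{k'}$ equals $\langle\psi_k,\psi_{k'}\rangle P_{kk'}$ for a probability law $P_{kk'}$. Under this law, entries where $k$ and $k'$ disagree are zero, and the others are kept independently with probability $1/D$. By Chebyshev's inequality and a union bound, an irregular key has probability at most $1/\ell+\ell^2/D\le2Q^{-8}$. Expanding $x(u)^2$ proves (a).

Put $s_k=S(k,b)/D$. Under $P_{kk'}$, the variable $S=S(u,b)$ has mean $(s_k+s_{k'})/2$ and variance at most $1/\ell$. For $\tilde x=\sum_kc_kg(s_k)\psi_k$,
$$\|g(S)x-\tilde x\|^2=\sum_{k,k'}c_kc_{k'}\langle\psi_k,\psi_{k'}\rangle\,\mathbb E_{P_{kk'}}\big[(g(S)-g(s_k))(g(S)-g(s_{k'}))\big].$$
The bracket is $2Q$-Lipschitz in $S$. By monotonicity, it is nonpositive at the mean of $S$. Its expectation is thus at most $2Q/\sqrt\ell\le2Q^{-3}$. Together with (a), this proves (b). ∎

**Definition 3 (Tree and tables).** Consider a rooted tree of depth $T$. Each internal node $\nu$ has a child $\nu(u,\tau)$ for every regular key $u$ of length $\ell_1$ and every $\tau\in h\mathbb Z\cap[1/2,2]$. There are at most $\exp(Q^{41})$ nodes.

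A *table* $b$ assigns a vector $b_\nu\in[-1,1]^D$ to each node. The *defect* of the edge to $\nu(u,\tau)$ is $|S(u,b_\nu)-\tau|/h$. The table *passes* the edge if this defect is at most $Q$. Let $\mathrm{def}_b(\nu)$ be the largest defect on the path to $\nu$, with value zero at the root. The node $\nu$ is *open* for $b$ if $\mathrm{def}_b(\nu)\le Q$.

Draw a hidden table $\mu$ with independent entries distributed as $2\,\mathrm{Beta}(\beta,\beta)-1$. Given $\mu$, a *user table* $a$ has independent $\pm1$ entries with mean $\mu$. Its *record* is its restriction to the nodes open for $a$.

Whether a node is open depends only on the entries at its ancestors. The likelihood of a record is therefore a product over its open nodes. Given several independent records, the entries of $\mu$ remain independent. If $a^1_\nu,\dots,a^k_\nu$ are the observations at $\nu$, Beta conjugacy gives
$$\mathbb E[\mu_\nu\mid\text{records}]=\frac{a_\nu^1+\dots+a_\nu^k}{k+2\beta}.\tag{2}$$

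**Lemma 2 (Shrinkage).** Condition on $k$ observations at $\nu$, where $0\le k\le T$, and suppose that all of them pass the edge to $\nu(u,\tau)$. Then $\mu$ passes this edge with probability at most $\gamma$. The same holds for a fresh user table.

*Proof:* Put $W=Qh=Q^{-15}$. In both cases, the vector at $\nu$ has independent coordinates in $[-1,1]$ with mean (2). Since $\tau\ge1/2$, its statistic has mean at most
$$\frac{k(\tau+W)}{k+2\beta}\le\tau+W-\frac{\beta}{k+1}\le\tau-2W.$$
Passing requires an upward deviation of at least $W$. As $u$ is regular, Hoeffding's inequality bounds its probability by $\exp(-\ell_1W^2/4)=\gamma$. ∎

## Appendix B: Construction and Analysis of the Hard Losses

**Levels.** For each depth $j=0,\dots,T-1$, list the pairs $(j,\ell_0),(j,2\ell_0),(j,4\ell_0),\dots,(j,\ell_1)$. Append $(T,\ell_0)$, and number these *levels* $1,\dots,N$. Then $N\le CT\log Q$ and $N+1\le Q/2$.

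Level $i=(j,\ell)$ has a block of variables $x_i$, indexed by pairs $(\nu,u)$ of a depth-$j$ node and a length-$\ell$ key. A subscript $\nu$ selects the coordinates of that node. The total dimension is at most $\exp(Q^{131})$. Let $K_i$ be the cone generated by the vectors $e_\nu\otimes\psi_k$, where $e_\nu$ is a standard basis vector. We add a level $0$ with the fixed scalar $x_0=1$.

**Filters.** For a table $b$, let $\alpha^b_0=1$. For $i\ge1$, let $\alpha_i^b$ be the diagonal matrix with entries
$$\mathbf 1\{u\text{ regular}\}\,\min\Big\{1,\big(i+1-\max\{\mathrm{def}_b(\nu),\,Q(1-S(u,b_\nu))\}\big)_+\Big\}.\tag{3}$$
Fix a smooth nondecreasing function $\phi$ with $\phi(t)=t$ on $[0,2]$ and $\phi(t)=3$ on $[4,\infty)$. Put $\mathrm{cl}(z)=\phi(\|z\|)z/\|z\|$ and $\mathrm{cl}(0)=0$. For a constant $\theta\in(0,1]$, define
$$A_i^bx_i=(\alpha_i^bx_i,\ \theta x_i),\qquad z_i=\mathrm{cl}(A_i^bx_i).$$
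Let $y_i$ be the first of the two components of $z_i$.

**Links.** If levels $i\ge1$ and $i+1$ have the same depth, link $i$ is a *doubling link*. With $\xi_\nu=(z_{i,\nu},z_{i+1,\nu})$, its value is
$$G_i=\sum_\nu\Phi(\xi_\nu),\qquad \Phi(\xi_\nu)=\frac{\langle y_{i,\nu}\otimes y_{i,\nu},\,y_{i+1,\nu}\rangle}{\|\xi_\nu\|}+\frac{\|\xi_\nu\|^2}2,\qquad\Phi(0)=0.$$
Every other link is a *branching link*, with value $G_i=\langle V_i^by_i,y_{i+1}\rangle$. The single column of $V_0^b$ is $e_{\rm root}\otimes\psi[b_{\rm root}]$. For $i\ge1$, column $(\nu,u)$ of $V_i^b$ is zero if $u$ is irregular, and otherwise equals
$$\sum_\tau\Big(1-\frac{|S(u,b_\nu)-\tau|}{h}\Big)_+\,e_{\nu(u,\tau)}\otimes\psi[b_{\nu(u,\tau)}].$$
Different columns occupy disjoint sets of coordinates, and these sets do not depend on $b$. Each column has norm at most one. Its squared norm is at least $1/2$ if $u$ is regular and $S(u,b_\nu)\in[1/2,2]$.

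**Loss.** For a constant $B$, define
$$H^b(x)=\sum_{i=0}^{N-1}G_i,\qquad \Psi(x)=\sum_{i=1}^N\Big(\frac{\|x_i\|^2}{2000}+\frac B2\,\mathrm{dist}^2(x_i,K_i)\Big),\qquad f^b=\Psi-H^b.$$
The filters vanish on nodes that are not open, and the columns at open nodes involve only open children. Hence $f^a$ is determined by the record of $a$.

**Lemma 3 (Regularity).** Uniformly in $b$ and $\theta$, the function $H^b$ is $C$-smooth and satisfies $|H^b|\le CN$. Each block of its gradient has norm at most an absolute constant $C_1$.

*Proof:* The map $\mathrm{cl}$ and its first two derivatives are bounded, as are $A_i^b$ and $V_i^b$. The numerator in $\Phi$ is a cubic form of bounded norm. Thus, for $\xi\ne0$,
$$\|\nabla\Phi(\xi)\|\le C\|\xi\|,\qquad\|\nabla^2\Phi(\xi)\|\le C,\qquad\|\nabla^3\Phi(\xi)\|\le C/\|\xi\|.$$
The vectors $\xi_\nu$ use disjoint coordinates. Each link therefore has bounded value, gradient and smoothness constant. Each block belongs to at most two links. ∎

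We now fix $\theta=1/(1000(C_1+1))$ and a sufficiently large absolute constant $B$. The constant $Q_0$ is chosen after these. The function $\Psi$ is $C$-smooth and nonnegative, with $\Psi(0)=0$.

**Lemma 4 (Similarity).** Draw $\mu$ and at least $Q^{140}$ independent user tables. Let $\|\cdot\|_{\rm rms}$ denote the root-mean-square norm over these tables. With probability at least $0.99$,
$$\|\mu_\nu\|_1\ge(1-3\beta)D\quad\text{for every }\nu,\tag{4}$$
and $E^a=\nabla H^a-\nabla H^\mu$ satisfies, for all $x,x'$,
$$\|E^a(x)\|_{\rm rms}\le1/Q,\qquad\|E^a(x)-E^a(x')\|_{\rm rms}\le\|x-x'\|/Q.\tag{5}$$

*Proof:* *Step 1: entries and columns.* Each entry of $\mu$ satisfies $\mathbb E(1-|\mu_{\nu j}|)\le\mathbb E(1-\mu_{\nu j}^2)\le2\beta$. By Hoeffding's inequality, (4) fails with probability at most $\exp(Q^{41}-2\beta^2D)$. Fix $\mu$ satisfying (4).

For a regular key of length $\ell$, we have $\mathbb E(S(u,a_\nu)-S(u,\mu_\nu))^2\le2/\ell$. Every entry of $\alpha_i^a-\alpha_i^\mu$ therefore has second moment at most
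$$\frac{2T}{\ell_1h^2}+\frac{2Q^2}{\ell_0}\le CQ^{-6}.$$
If $a_\nu$ and $\mathrm{sign}(\mu_\nu)$ differ in $t$ places, then $\langle\psi[a_\nu],\psi[\mu_\nu]\rangle=(1-1/D)^{\ell_0t}$. By (4), $\mathbb Et\le3\beta D/2$, so $\mathbb E\|\psi[a_\nu]-\psi[\mu_\nu]\|^2\le3\beta\ell_0$. Every column of $V_i^a-V_i^\mu$ thus has expected squared norm at most $16/(\ell_1h^2)+6\beta\ell_0\le CQ^{-6}$.

Put $\zeta=Q^{-2}$. Apply Hoeffding's inequality and a union bound over at most $2\exp(Q^{131})+1$ entries and columns. With the required probability, all these differences have rms norm at most $\zeta$. Because the column supports are disjoint, every vector $v$ that does not depend on $a$ satisfies
$$\|(Z^a-Z^\mu)v\|_{\rm rms}\le\zeta\|v\|\quad\text{for }Z\in\{A_i,A_i^{\mathsf T},V_i,V_i^{\mathsf T}\}.\tag{6}$$

*Step 2: one link.* Call uniformly bounded operators $Z^a,Z^\mu$ *close* if (6) holds with $C\zeta$ in place of $\zeta$. We regard vectors as one-column operators. Closeness is preserved by sums. It is also preserved by products, since
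$$(Z_1^aZ_2^a-Z_1^\mu Z_2^\mu)v=Z_1^a(Z_2^a-Z_2^\mu)v+(Z_1^a-Z_1^\mu)Z_2^\mu v.$$
We also use the following fact. If a map $\Gamma$ is bounded by $C$ and its derivative at $z$ is bounded by $C/\|z\|$, then
$$\|\Gamma(z)-\Gamma(z')\|\le C\min\{1,\|z-z'\|/\|z'\|\}.\tag{7}$$
This follows from the mean value inequality when $\|z-z'\|\le\|z'\|/2$, and from boundedness otherwise.

Fix $x$ with all $x_{i,\nu}\ne0$. Since $\|A_i^\mu v\|\ge\theta\|v\|$, (6) shows that the relative error of $A_i^ax_i$ with respect to $A_i^\mu x_i$ has rms at most $\zeta/\theta$. The same holds for the part belonging to any one node. By (7), the values of $\mathrm{cl}$ and of its first two derivatives at these two points differ by $C\zeta$ in rms operator norm.

Next consider the derivatives of $G_i$ with respect to $(z_i,z_{i+1})$. For a branching link, they are close by (6). For a doubling link, the gradients are close because $\nabla\Phi$ is Lipschitz. The Hessian is block diagonal, with blocks $\nabla^2\Phi(\xi_\nu)$. A relative change $e\le1/2$ in $t$ changes the clipping factor $\phi(t)/t$ by a relative amount of at most $Ce$. Hence, for every $\nu$, the quantity $\min\{1,\|\xi_\nu^a-\xi_\nu^\mu\|/\|\xi_\nu^\mu\|\}$ has rms at most $C\zeta$. By (7), the Hessians are close as well.

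The chain rule now shows that the gradients and Hessians of each link, as a function of $x$, are close.

*Step 3: summation.* Each block belongs to at most two links. Therefore $\|E^a(x)\|_{\rm rms}\le C\zeta\sqrt N$ and $\|\nabla E^a(x)v\|_{\rm rms}\le C\zeta\|v\|$. Integrate the second bound along segments on which no $x_{i,\nu}$ vanishes. The endpoint pairs of such segments are dense, so continuity gives (5). ∎

**Lemma 5 (Stationary points identify open leaves).** Suppose that (4) holds and $\|\nabla f^\mu(x)\|\le1/400$. Then
$$\|x_N\|\le1/\theta,\qquad\sum_{\text{leaves }\nu\text{ open for }\mu}\|x_{N,\nu}\|^2\ge1/4.\tag{8}$$

*Proof:* We omit the superscript $\mu$. Let $\bar x_i$ be the projection of $x_i$ onto $K_i$, and let $\bar x_0=1$. The residual $x_i-\bar x_i$ is orthogonal to $\bar x_i$ and has nonpositive inner product with every element of $K_i$. By Lemma 3,
$$\|x_i/1000+B(x_i-\bar x_i)\|\le C_1+1.$$
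Consequently, $\|x_i\|\le1/\theta$ and $\|x_i-\bar x_i\|\le(C_1+1)/B$.

Let $t$ be the last level with $\|\alpha_t\bar x_t\|\ge1$. Level $0$ has this property. If $t=N$, then $\|\alpha_Nx_N\|\ge1/2$, and (8) follows.

Suppose that $t<N$, and evaluate all $y_i$, $z_i$ and $\xi_\nu$ at $\bar x$. These vectors are entrywise nonnegative. The vector $y=y_t$ satisfies $1/2\le\|y\|\le3$. Since $\|A_{t+1}\bar x_{t+1}\|<2$, the clipping is inactive in block $t+1$.

Move that block along a nonnegative vector $v$. Then $z_{t+1}$ moves along $A_{t+1}v\ge0$, and no branching link decreases. In $\Phi$, the numerator is at most $\|\xi_\nu\|^3$. The loss from differentiating the denominator is therefore covered by the derivative of $\|\xi_\nu\|^2/2$. Thus the derivative of $\Phi$ is at least the derivative of its numerator divided by $\|\xi_\nu\|$. In particular, no doubling link decreases.

We claim that some $v\in K_{t+1}$ satisfies
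$$\|v\|\le4,\qquad\|v-\alpha_{t+1}v\|\le C/Q,\qquad\partial_vG_t(\bar x)\ge1/40-C/Q.\tag{9}$$

*Branching link.* Take $v=V_ty\in K_{t+1}$. For $t\ge1$, the keys in the support of $y$ are regular and have $S\in[1/2,2]$. So for every $t$ we have $1/8\le\|v\|^2\le9$. Every node $\nu$ in the support of $v$ has defect at most $t+1$. Under the law $\psi[\mu_\nu]^2$, the statistic $S(u,\mu_\nu)$ has mean at least $1-3\beta$ and variance at most $Q^{-8}$. Hence the key is regular and $Q(1-S)\le1$, except with probability $CQ^{-6}$. This proves the second bound in (9). The third follows from $\partial_vG_t=\langle v,\alpha_{t+1}v\rangle$.

*Doubling link.* Lemma 1(b), applied to each node, gives $\tilde y\in K_t$ with $\|y-\tilde y\|\le C/Q$. Define
$$v_\nu=\frac{\tilde y_\nu\otimes\tilde y_\nu}{\|\tilde y_\nu\|},\qquad v^0_\nu=\frac{y_\nu\otimes y_\nu}{\|y_\nu\|},$$
with $0/0=0$. Then $v\in K_{t+1}$. The map $s\mapsto s\otimes s/\|s\|$ is $3$-Lipschitz, so $\|v-v^0\|\le C/Q$.

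Stacking two keys averages their statistics. By (3), the filter $\alpha_{t+1}$ therefore equals one on all regular keys in the support of $v^0$. Together with Lemma 1(a), this gives $\|\alpha_{t+1}v-v^0\|\le C/Q$ and the second bound in (9). By Hölder's inequality,
$$\partial_vG_t\ge\sum_\nu\frac{\|y_\nu\|^3}{\|\xi_\nu\|}-\frac CQ\ge\frac{\|y\|^3}{\|(z_t,z_{t+1})\|}-\frac CQ\ge\frac1{40}-\frac CQ .$$
This proves (9).

The gradient of $H$ in block $t+1$ involves at most three blocks. Replacing $\bar x$ by $x$ thus changes $\partial_vH$ by at most $C/B$. Moreover,
$$\partial_v\Psi(x)\le\frac{\langle\bar x_{t+1},v\rangle}{1000}\le\frac{\|\alpha_{t+1}\bar x_{t+1}\|\,\|v\|+C/Q}{1000}\le\frac1{200}.$$
For large $B$ and $Q$, we obtain $\partial_vf^\mu(x)<-1/100$. This contradicts $\|\nabla f^\mu(x)\|\,\|v\|\le1/100$. ∎

## Appendix C: Proof of Theorems 1 and 2

**Lemma 6 (What a protocol can learn).** Suppose that a fixed set of users have independent user tables and losses determined by their records. Suppose that all other users have fixed losses, and that $M\ge Q/\eta^2$. Give the server the records of a set $\mathcal S$ of at most $T-R-1$ users, chosen independently of the tables and of $\mu$. For every $R$-round protocol, there are admissible replies under which its output satisfies (8) with probability at most $0.02$.

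*Proof:* Condition on $\mathcal S$ and on the protocol's random choices. Call an edge *free* if it is passed by every user in $\mathcal S$ for whom its upper endpoint is open. Let $\mathrm{fr}(\nu)$ count the free edges on the path to $\nu$. This count is determined by the server's records.

Let $\mathcal F_r$ consist of these records and all $\mu_\nu$ with $\mathrm{fr}(\nu)<r$. Given $\mathcal F_r$, the other hidden vectors have independent Beta posteriors. We construct an idealized run in which the reply of round $r$ is $\mathcal F_r$-measurable.

*Step 1: the reply.* Condition on $\mathcal F_r$ and consider round $r+1$. The map $\varphi_m$ from the record of user $m$ to its message is now fixed. The messages of users in $\mathcal S$ and of users with fixed losses are known. For the remaining users, put $\varphi=M^{-1}\sum_m\varphi_m$, so that $\|\varphi\|\le1$. Given $\mu$, their contribution to the average has variance at most $1/M$. Its mean is $\mathbb E[\varphi\mid\mu]$, where $\varphi$ is evaluated on a fresh record.

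Let $U=\{\nu:\mathrm{fr}(\nu)\le r\}$. Call a node outside $U$ a *boundary node* if its parent lies in $U$. Split a fresh table into its part $X$ on $U$ and its parts $Y_\nu$ on the subtrees rooted at boundary nodes. These parts are independent. Let $\mathcal O(X)$ be the set of boundary nodes open for the table. The record depends only on $X$ and on the $Y_\nu$ with $\nu\in\mathcal O(X)$.

For fixed $X$, take the orthogonal Hoeffding–Efron–Stein decomposition [22]
$$\varphi=\sum_{\mathcal I\subseteq\mathcal O(X)}\varphi^{\mathcal I}(X,Y_{\mathcal I}).$$
Here $\varphi^{\mathcal I}$ has mean zero in each $Y_\nu$ with $\nu\in\mathcal I$. We set $\varphi^{\mathcal I}=0$ when $\mathcal I\not\subseteq\mathcal O(X)$. The idealized reply is the known contribution plus $\mathbb E[\varphi^{\varnothing}(X)\mid\mu]$. It depends on $\mu$ only through $U$, so it is $\mathcal F_{r+1}$-measurable.

*Step 2: its accuracy.* Let $(X',Y')$ be a second fresh table drawn from the same $\mu$. The pairs $(Y_\nu,Y'_\nu)$ are independent of each other and of $(X,X')$. Terms with different index sets are therefore orthogonal, also across the two tables. It follows that
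$$\begin{aligned}\mathbb E\big\|\mathbb E[\varphi-\varphi^\varnothing\mid\mu]\big\|^2&=\sum_{\mathcal I\ne\varnothing}\mathbb E\big\langle\varphi^{\mathcal I}(X,Y_{\mathcal I}),\varphi^{\mathcal I}(X',Y'_{\mathcal I})\big\rangle\\&\le\sum_{\mathcal I\ne\varnothing}\mathbb E\big[\mathbf 1\{\mathcal I\subseteq\mathcal O(X')\}\,\|\varphi^{\mathcal I}(X,Y_{\mathcal I})\|^2\big].\end{aligned}$$
The inequality uses $2\langle s,s'\rangle\le\|s\|^2+\|s'\|^2$ on the event $\mathcal I\subseteq\mathcal O(X)\cap\mathcal O(X')$, followed by symmetry.

Take a node in a nonempty $\mathcal I\subseteq\mathcal O(X)$. The edge into it is free, and its parent has $\mathrm{fr}=r$. The hidden vector at that parent is unrevealed. All server observations there pass the edge, and so does $X$. By Lemma 2, given $(X,Y)$, the table $X'$ passes it with probability at most $\gamma$. The last sum is thus at most $\gamma\,\mathbb E\|\varphi\|^2\le\gamma$.

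The reply has mean-square error at most $\gamma+1/M$. Hence all $R$ idealized replies are admissible, except with probability $R(\gamma+1/M)/\eta^2\le0.01$. We use them until one is inadmissible, and exact averages from then on.

*Step 3: the output.* Along a path, each edge that is not free permanently closes the path for another user in $\mathcal S$. Every path to a leaf therefore has at least $T-|\mathcal S|\ge R+1$ free edges. The $(R+1)$-st of these starts at a node whose hidden vector is not revealed by $\mathcal F_R$. By Lemma 2, each leaf is open for $\mu$ with conditional probability at most $\gamma$.

The idealized output is $\mathcal F_R$-measurable. By Markov's inequality, it satisfies (8) with probability at most $4\gamma/\theta^2\le0.01$. ∎

**Scaling.** Put $\kappa=2000\epsilon$. For $\lambda>0$ and $p\in(0,1]$ with $pM$ an integer, define
$$f_m(w)=\kappa\lambda\Big[\Psi(w/\lambda)-\frac{\mathbf 1\{m\le pM\}}{p}\,H^{a^m}(w/\lambda)\Big].\tag{10}$$
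Choose the smallest permitted $Q$ that also exceeds $\kappa/\sigma$ and $L/\delta$. Below we have $T\le C\Lambda$ and $p\ge\Lambda^{-2}$. Thus $\log Q\le C\chi$, and (1) gives $pM\ge Q^{140}$ and $M\ge Q/\eta^2$. By Lemma 3, $F$ is $C\kappa/\lambda$-smooth and
$$F(0)-\inf F\le C\kappa\lambda T\chi.\tag{11}$$
On the event of Lemma 4, $\|\nabla F(w)-\kappa\nabla f^\mu(w/\lambda)\|\le\kappa/Q$ for all $w$. By Lemma 5, $\|\nabla F(w)\|\ge2\epsilon$ unless $w/\lambda$ satisfies (8).

Suppose that, with probability at least $0.98$, the server draws at most $T-R-1$ of the first $pM$ users. Then, by Lemma 6, with probability at least $0.95$ the event of Lemma 4 holds and $\|\nabla F(\hat w)\|\ge2\epsilon$. By averaging, some fixed instance in that event has $\|\nabla F(\hat w)\|\ge2\epsilon$ with probability at least $0.9$. If this instance satisfies Assumption 1, the protocol is not $\epsilon$-accurate.

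*Proof of Theorem 1:* Suppose that $n+R+1<c\Lambda/\chi$. Take $p=1$, $T=n+R+1$ and $\lambda=C\kappa/L$. Every $f_m$ is $L$-smooth, and (11) is at most $\Delta$ for small $c$. A variance is at most the second moment about any fixed center. Hence (5) bounds the two dissimilarities by $\kappa/Q\le\sigma$ and $\kappa/(\lambda Q)\le\delta$. Assumption 1 holds, so the protocol is not $\epsilon$-accurate. ∎

*Proof of Theorem 2:* Suppose that $(R+1)(n+R+1)<c\Lambda_\delta^2/\chi^2$. Let $p$ be $(R+1)/(n+R+1)$, rounded up to a multiple of $1/M$. Take $T=101(R+1)$ and $\lambda=C\kappa/(\delta\sqrt p)$. The expected number of draws among the first $pM$ users is at most $2(R+1)$. By Markov's inequality, this number is at most $T-R-1$ with probability at least $0.98$.

It remains to check Assumption 1 for small $c$. The term $\Psi$ is common to all users, so Lemma 3 gives the following.

- $F$ has smoothness constant at most $\delta\sqrt p\le L$.
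- Each $f_m$ has smoothness constant at most $\delta/\sqrt p\le\Lambda L\le L'$.
- The Hessian dissimilarity is at most $C\kappa/(\lambda\sqrt p)\le\delta$, by the choice of $\lambda$.
- The squared gradient dissimilarity is at most $C\kappa^2N/p\le C\epsilon^2\chi(n+R+1)\le\sigma^2$.
- The gap (11) is at most $C\epsilon^2\chi\sqrt{(R+1)(n+R+1)}/\delta\le\Delta$.

Again, the protocol is not $\epsilon$-accurate. ∎

## Appendix D: Proof of Theorem 3

For $s=\mathrm{proj}_\epsilon(v)$, we have $\langle v,s\rangle-\|s\|^2/2\ge\epsilon\|v\|-\epsilon^2/2$. Smoothness therefore gives
$$F(w-s/L)\le F(w)-\frac\epsilon L\Big(\|\nabla F(w)\|-\frac\epsilon2-2\|v-\nabla F(w)\|\Big).\tag{12}$$

*Part (a).* Condition on the start of a phase. Let $y_j$ and $y_j^m$ be the local runs on $F$ and $f_m$ from that point. Since projections are nonexpansive,
$$\|y_{j+1}^m-y_{j+1}\|\le2\|y_j^m-y_j\|+\|g_m(y_j)\|/L.$$
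The points $y_j$ do not depend on $m$. The rms distance between the runs is thus at most $2^J\sigma/L\le\epsilon/(64L)$.

In a round, each user sends its $J$ displacements, divided by $J^{3/2}\epsilon/L$. The reply error then adds at most $\epsilon/(64L)$ to each averaged iterate. The server's phases precede all replies, so each uses a sample independent of its starting point. In both kinds of phase, each computed iterate has conditional rms distance at most $\epsilon/(32L)$ from $y_j$.

Apply (12) to the run on $F$, and use $\|\nabla F(y_J)\|\le\|\nabla F(y_{J-1})\|+\epsilon$. The computed endpoint $w^+$ satisfies
$$\mathbb EF(w^+)\le F(y_0)-\frac\epsilon L\sum_{j<J}\Big(\frac{31}{32}\|\nabla F(y_j)\|-0.54\,\epsilon\Big).$$
Sum over the phases and use $(n+R)J\ge4\Lambda$. The average expected gradient norm at the points $y_j$ is at most $0.82\,\epsilon$. Passing to the computed iterates adds at most $\epsilon/32$.

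*Part (b).* The method uses at most $R$ rounds. If $R\ge I$, it uses no samples. Otherwise it uses at most $In_b\le C(\Lambda+\Lambda_\delta^2/R)$ samples.

First suppose that the replies are exact. All iterates satisfy $\|\nabla F(w_i)\|\le\sqrt{2L\Delta}+I\epsilon\le7\Lambda\epsilon$. Since $\|g-\mathrm{proj}_G(g)\|\le\|g\|^2/G$, clipping biases each aggregate by at most $\epsilon/32$. Between rounds, the increments of $v_i-\nabla F(w_i)$ are martingale differences. Their total second moment is at most $q\delta^2\epsilon^2/(L^2n_b)\le(\epsilon/32)^2$. Summing (12) gives
$$\mathbb E\|\nabla F(\hat w)\|\le\epsilon/2+\epsilon/8+\epsilon\Lambda/I\le7\epsilon/8.$$

Now compare this run with one that has the same samples and inexact replies. Let $E_i$ be the largest value of $L\|w_j-w_j'\|+\|v_j-v_j'\|$ over $j\le i$, where primes denote the second run. Then $E_0\le\eta G$ and $E_{i+1}\le4(L'/L)E_i+\eta G$. The assumed tolerance gives $E_i\le\epsilon/8$ for all $i<I$. The gradient norm at the output therefore increases by at most $\epsilon/8$. ∎
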